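# A Round-Trip Criterion for Switch-Aware Scheduling Under Stochastic Switchover on Fast-Fading Links

Claude

*Autonomous unpublished manuscript*

**Abstract—** A switch-aware index scheduler discounts each queue by the delay needed to reach it. We determine which discounts keep it throughput-optimal, and what is lost otherwise. We consider one server, Poisson arrivals, bounded rates, and a uniformly mixing Markov environment whose switching delays are bounded and outlast the channel memory. For the ACI scheduler and its age-based variants, throughput optimality holds exactly when independently sampled score ratios multiply to less than one, almost surely, around every cycle of queues. A fixed-point equation in the quantiles of these ratios gives both the lost capacity and the heavy-traffic backlog, up to constant factors in the backlog and in the spare capacity. In particular, faster switching can destabilize ACI, and no choice of its parameters is throughput-optimal if links suffer separate outages. Clipping the rate forecast repairs this.

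## I. Introduction

A server that steers a beam among several receivers must decide when a better link is worth the time needed to reach it. A simple approach multiplies each backlog by its current rate, discounts the product by the switching delay, and serves the highest score. Mohammadalizadeh and Karl [1] develop this approach as the Adaptive Channel and switch-aware Index (ACI). Its *switching modulator* has a delay penalty $\beta$ and an affinity bonus $\gamma$. They claim stability on a fraction $\zeta=1/((1+\gamma)(1+\beta\tau_{\max}))$ of the capacity region. This fraction is largest when the modulator is turned off, yet their simulations favor turning it on. We therefore ask: **which modulators preserve the full capacity region, and how much do the others lose?**

Consider their example, a master UAV that relays a free-space optical (FSO) beam to several slaves. The channel decorrelates in about one slot, while the gimbal needs dozens of slots to turn. A fade at the current slave makes another slave look attractive, but the advantage is gone when the beam arrives. Backlog differences can suppress such a move in one direction. They cannot do so on every leg of a round trip, because backlog ratios cancel around a cycle. The deciding quantity turns out to be the product of the remaining score ratios around that cycle.

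Under the assumptions of Section III, our contributions are as follows. We (i) prove upper and lower backlog bounds of the same form for any number of queues, pair-dependent modulators, and correlated links; (ii) derive a necessary and sufficient condition for throughput optimality and the order of the capacity loss when it fails; (iii) show that the same results hold when head-of-line (HoL) age replaces backlog; and (iv) evaluate the bounds on explicit channels. One of these is a counterexample to the guarantee in [1].

## II. Related Work

Server allocation over random links goes back to Tassiulas and Ephremides [2]. Çelik, Le and Modiano [3] add switching delays. They show that the capacity region is a simplex for memoryless ON/OFF links, and that a myopic rule attains at least 90% of capacity for two symmetric Gilbert–Elliott links. Policies that solve a Markov decision problem approach or attain full capacity [3], [4]. A second line of work lets the relative hysteresis vanish as queues grow [5]–[7]. Its closest result is due to Hsieh, Hou and Liu [6], whose backlog and age rules ignore instantaneous rates. For one served queue at a time and spare capacity $\epsilon$, they bound the $(1-\alpha)$-th moment of the backlog by $O(1/\epsilon)$, where $\alpha\in(0,1)$ is a policy parameter. Stability of two-queue polling under Markovian switching rules is studied in [8], and unusual heavy-traffic exponents caused by premature release appear in [9]. To our knowledge, no exact optimality criterion or two-sided backlog bound was known for channel-aware indices with pair-dependent discounts.

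Several ingredients are borrowed. Li et al. [10] show that inconsistent handoff settings cause persistent loops under fixed radio conditions. Our fixed-point equation has the form used in power control [11], and its solvability is the classical cycle condition of max-plus algebra [12]. Our work accounting follows conservation arguments for polling [13], with a standard Poisson-equation correction for channel memory (see, e.g., [14]).

## III. System Model

### A. Queueing Formulation

One server handles $N\ge2$ FIFO queues, initially empty. Unit packets arrive according to independent Poisson processes $A_i(\cdot)$ with rates $\lambda_i\ge\lambda_0>0$. Slot $t$ is the interval $(t,t+1]$. The backlog is $Q_i(t)=A_i(t)-D_i(t)$, where $D_i(t)$ is the service delivered before slot $t$. Serving queue $i$ in slot $t$ removes $\min\{Q_i(t),\mu_i(t)\}$, where $0\le\mu_i(t)\le\bar\mu$; packets may be split. A switch from $i$ to $j$ that begins in slot $t$ occupies $\tau_{ij}(t)$ slots, including slot $t$. The system is *stable* if

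$$\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_i\mathbb E\,Q_i(t)<\infty .$$

### B. Channel and Switching Time Model

Rates and delays are functions of a Markov chain $(X_t)_{t\ge-1}$ that is independent of the arrivals. Its state space is arbitrary. Its kernel $P$ and stationary law $\pi$ satisfy

$$\kappa^{-1}\pi(\cdot)\le P(x,\cdot)\le\kappa\,\pi(\cdot)\qquad\text{for all }x.\tag{1}$$

Let $r_i=\mathbb E_\pi\mu_i$. The *spare capacity* is $\epsilon=1-\sum_i\lambda_i/r_i$, and we assume $\epsilon>0$. We measure channel memory by

$$h_i(x)=\sum_{s\ge1}\mathbb E\Big[\frac{\mu_i(s)}{r_i}-1\,\Big|\,X_0=x\Big],\qquad H=\max_i(\sup h_i-\inf h_i).$$

The series converges uniformly by (1). We assume that

$$H+2\le\tau_{ij}(t)\le\tau_{\max}\qquad(i\ne j).\tag{2}$$

For i.i.d. block fading that is independent of the process driving the delays, $H=0$, even if the delays are correlated over time. The upper bound truncates acquisition retries, as does the stability analysis in [1].

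We will see that no policy is stable when $\epsilon<0$. A policy is accordingly *throughput-optimal* if it is stable for all positive arrival rates with $\epsilon>0$.

Throughout Section IV, "constant" and $O(\cdot)$ allow dependence only on $N,L,\bar\mu,\tau_{\max},\kappa,\lambda_0$, where $L$ is the frame length introduced next.

## IV. Scheduling Analysis

### A. The ACI Family

At a decision epoch $t$, a server at queue $i$ assigns each queue $j$ the score

$$\text{urgency}_j(t)\cdot F_j(t)\cdot w_{ij}(t).\tag{3}$$

The *urgency* is either the backlog for all queues or the HoL age for all queues; an empty queue has age zero. The *forecast* $F_j\ge0$ and the *weight* $w_{ij}$ are functions of $X_t$. We require that $F_j>0$ whenever $\mu_j>0$, that $w_{ii}=1$, and that the weights are bounded above and away from zero.

The server stays if $i$ has a maximal score, and otherwise switches to a maximizer. It then serves one frame of between $1$ and $L$ slots, after which the next epoch occurs. Early halts may follow any rule based on the urgencies and environment states observed through the end of the slot just served.

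Dividing the score in [1] by its factor for staying shows that ACI uses backlog, the current rate $F_j=R_j$, and

$$w_{ij}=\frac{L}{L+\tau_{ij}}\cdot\frac{1+\gamma\chi_{ij}}{(1+\gamma\chi_{ii})(1+\beta\tau_{ij})},\tag{4}$$

where $\chi_{ij}\in[0,1]$ is the transition affinity and $\mu_j=\min\{\bar\mu,R_j\}$.

### B. The Backlog Law

For $i\ne j$ and $0<u\le1$, define the *score ratio* and its upper quantile:

$$Z_{ij}=w_{ij}F_j/F_i,\qquad G_{ij}(u)=\sup\{z\ge0:\pi(Z_{ij}\ge z)\ge u\}.$$

We use $0/0=0\cdot\infty=0$ and $x/0=\infty$ for $x>0$. Then $\pi(Z_{ij}>G_{ij}(u))\le u\le\pi(Z_{ij}\ge G_{ij}(u))$. Define

$$y_i(u)=\sup\big(1+G_{i_0i_1}(u)+G_{i_0i_1}(u)G_{i_1i_2}(u)+\cdots\big),\tag{5}$$

with the supremum over walks $i=i_0,i_1,\dots$ whose consecutive entries differ. These numbers are nonincreasing in $u$ and satisfy

$$y_i(u)=1+\max_{j\ne i}G_{ij}(u)\,y_j(u).\tag{6}$$

Finally, let

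$$Y(u)=\sum_iy_i(u),\qquad u^*=\sup\{u:Y(u)=\infty\},$$

with $\sup\emptyset=0$.

Equation (6) has a direct reading. To keep the server for about $1/u$ slots, a queue must exceed every rival's backlog times the ratio seen once in $1/u$ slots. It must also hold enough work to fill those slots.

**Theorem 1.** *Consider any rule (3) in the model of Section III. There are a constant $C\ge1$ and a number $K$, which may also depend on the rule and on $\pi$ but not on the arrival rates, such that:*

*(a)* $\bar Q\le K\,Y(\epsilon/C)/\epsilon$.

*(b) If $\epsilon\le1/C$, then* $\bar Q\ge Y(C\epsilon)/(C\epsilon)$.

*(c) If $\epsilon\le u^*/C$, then* $\liminf_{t\to\infty}t^{-1}\sum_i\mathbb E\,Q_i(t)\ge u^*/C$.

*Suppose in addition that $F_j=\mu_j$, and that under $\pi$ the rates are independent of each other and of the weights. Then one may take $K=C\omega$, where $\omega=\sup w_{ij}/w_{ik}$ over all states and all $j,k\ne i$.*

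Thus the system is stable for $\epsilon>Cu^*$ and unstable for $\epsilon\le u^*/C$. The constant $C$ does not depend on the modulator. For ACI, $\omega\le(1+\gamma)\tau_{\max}^2$ for every $\beta$.

We will use $p=\min_jr_j/(2\bar\mu)\ge\lambda_0/(2\bar\mu)$. Since $\mu_j\le\bar\mu$, we have $\pi(\mu_j\ge r_j/2)\ge p$ and $\pi(F_j>0)\ge2p$. Hence $G_{ij}(u)>0$ for $u\le p$.

### C. Work Accounting

We first put both urgency metrics in one form. For backlog, let $U_i=Q_i$ and $\sigma_i(t)=t$. For age, let $\sigma_i(t)$ be the arrival time of the HoL packet, or $t$ if the queue is empty, and let $U_i(t)=\lambda_i(t-\sigma_i(t))$.

Let $\mathcal F_t$ be generated by $(X_s)_{s<t}$ and by each stream $A_i$ up to time $\sigma_i(t)$. Given $\mathcal F_t$ and $X_t$, the time $\sigma_i(t+1)$ is a bounded stopping time for the unrevealed part of $A_i$. For age, we have $D_i(t)\le A_i(\sigma_i(t))\le D_i(t)+1$, so at most $\bar\mu+1$ packets are revealed per slot. By Wald's identities, in both cases

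$$m_i(t)=A_i(\sigma_i(t))-\lambda_i\sigma_i(t)$$

is a martingale whose increments have conditional variance at most $\bar\mu+1$. Moreover,

$$|U_i(t)-\lambda_it+D_i(t)-m_i(t)|\le1,\qquad|\mathbb E\,U_i(t)-\mathbb E\,Q_i(t)|\le1.\tag{7}$$

The age score equals $U_j(F_j/\lambda_j)w_{ij}$. Replacing $F_j$ by $F_j/\lambda_j$ multiplies $G_{ij}$ by $\lambda_i/\lambda_j$. These factors telescope in (5), so each $y_i$ changes by a factor of at most $\bar\mu/\lambda_0$. We make this replacement and work with scores $U_jF_jw_{ij}$ from now on.

Let $W=\sum_iU_i/r_i$. For a window of $n$ slots starting at $t_0$, let $S$ count the switches begun in it. Let $V$ be the service that is offered but unused because a queue runs empty, with service at queue $i$ divided by $r_i$.

**Lemma 1.** *In every such window,*

$$W(t_0+n)-W(t_0)=-\epsilon n+M+V+\Xi,\tag{8}$$

*where $\mathbb E[M\mid\mathcal F_{t_0}]=0$, $\mathbb E[M^2\mid\mathcal F_{t_0}]=O(n)$, and $S-O(1)\le\Xi\le O(S+1)$.*

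*Proof.* Call slot $t$ *attached* to $i$ if the server serves $i$ or begins to leave $i$ in that slot. This event belongs to $\mathcal F_t$. The variables

$$\xi_i(t)=\mu_i(t)/r_i-1+h_i(X_t)-h_i(X_{t-1})$$

are martingale differences of size $O(1)$. The attached slots form at most $S+1$ runs, each at a single queue. Over each run, $\sum(\mu_i/r_i-1)$ differs from $\sum\xi_i$ by at most $H$.

Let $M$ be the increment of $\sum_im_i/r_i$ minus the sum of the $\xi_i(t)$ over attached slots. By (7), equation (8) holds with $\Xi$ equal to the sum of:

- the number of unattached slots, which by (2) lies between $(H+1)(S-1)$ and $\tau_{\max}(S+1)$;
- the normalized service forgone in the first slots of switches, which lies in $[0,S\bar\mu/\lambda_0]$;
- an error of absolute value at most $H(S+1)+O(1)$.

Adding these bounds proves the lemma. ∎

With backlog as $U$, this computation applies to any non-anticipating policy and either sign of $\epsilon$. It shows that the expected backlog grows linearly when $\epsilon<0$.

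Call an epoch $t$ at queue $i$ *$u$-tempting* if $U_i(t)<G_{ij}(u)U_j(t)$ for some $j\ne i$.

**Lemma 2.** *Given $\mathcal F_{t_0}$, the expected number of $u$-tempting epochs in a window is at most $(\kappa/u)\,\mathbb E[S\mid\mathcal F_{t_0}]$.*

*Proof.* Whether $t$ is such an epoch is determined by $\mathcal F_t$. By (1), $Z_{ij}(t)\ge G_{ij}(u)$ has conditional probability at least $u/\kappa$. On that event $j$ strictly outscores $i$, so a switch begins. Summing over $t$ gives the claim. ∎

### D. The Upper Bound

Let $n=\lceil b/\epsilon\rceil$ and $u=1/n$, where the constant $b\ge2\bar\mu/\lambda_0$ is fixed in Step 4. Then $u\le p$. We drop the argument $u$ and assume $Y<\infty$. By (6), this implies $G_{ij}<\infty$ and $G_{ij}G_{ji}<1$.

Fix a window of $n$ slots and condition on $\mathcal F_{t_0}$. A slot is *typical* if $Z_{ij}\le G_{ij}$ for all $i\ne j$. The number $B$ of atypical slots satisfies $\mathbb EB\le\kappa N^2$.

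Let $\mathcal E_t\in\mathcal F_t$ be the event that $|m_i(s)-m_i(t_0)|\le n$ for all $i$ and all $t_0\le s\le t$. Let $\mathcal E=\mathcal E_{t_0+n}$. Kolmogorov's inequality gives $\Pr(\mathcal E^c)=O(1/n)$. Put $\delta=(\bar\mu+3)n$ and $x_i=(U_i(t_0)+\delta)/y_i$. By (7), on $\mathcal E_t$,

$$x_iy_i-2\delta\le U_i(t)\le x_iy_i.\tag{9}$$

Call queue $i$ *large* if $x_i\ge2\delta$, and *small* otherwise. Suppose that some queue $k$ satisfies

$$U_k(t_0)\ge3K_0\delta Y,\tag{10}$$

where $K_0\ge1$ is chosen in Step 2. Then $k$ is large. On $\mathcal E_t$ we have $U_k(t)\ge2K_0\delta Y>K_0U_j(t)$ for every small $j$. In Steps 1 and 2 we count only switches at times $t$ when $\mathcal E_t$ holds.

#### 1) Switches involving a large queue

Consider a switch in a typical slot from a large queue $i$ to a queue $j$. The score of $j$ is positive, so $F_j>0$. Since $Z_{ij}<\infty$, also $F_i>0$. By (9) and (6),

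$$(y_i-1)x_i\le U_i(t)<G_{ij}U_j(t)\le(y_i-1)x_j .$$

Hence $x_j>x_i$. A run of typical switches therefore enters the set of large queues at most once, and makes at most $N-1$ moves within it. Let $S_1$ count the switches that are atypical or involve a large queue. Then $S_1\le(N+1)(B+1)$, so $\mathbb ES_1=O(1)$.

#### 2) Switches between small queues

Let $S_2$ count the remaining switches. Such a switch from $i$ to $j$ occurs in a typical slot and requires $U_kF_kw_{ik}\le U_jF_jw_{ij}$. As above, $F_j,F_k>0$, so

$$\frac{U_k}{U_j}\le\frac{\omega Z_{kj}}{w_{kj}}\le\frac{\omega}{w_{kj}\,G_{jk}(p)}.$$

Here we used $Z_{kj}\le G_{kj}<1/G_{jk}\le1/G_{jk}(p)$. Choose $K_0$ to bound the right side over all states, pairs and admissible arrival rates. Then $S_2=0$.

Under the independence hypothesis of Theorem 1, take $K_0=2\omega\bar\mu^2/\lambda_0^2$ instead. At an epoch at a small queue $i$, let $\mathcal A$ be the set of environment states in which some small queue outscores $i$. This set does not involve $\mu_k$. If also $\mu_k\ge r_k/2$, then $F_j/F_k\le2\bar\mu^2/\lambda_0^2$ for all $j$, under either urgency metric. Queue $k$ then outscores every small queue, and the server moves to a large one.

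By (1), a move to a large queue thus has conditional probability at least $p\,\pi(\mathcal A)/\kappa$. A move to a small queue has conditional probability at most $\kappa\,\pi(\mathcal A)$. Therefore $\mathbb ES_2\le(\kappa^2/p)\,\mathbb ES_1$.

In both cases,

$$\mathbb ES\le\mathbb ES_1+\mathbb ES_2+n\Pr(\mathcal E^c)=O(1).$$

#### 3) Unused service

If service is unused in slot $t$, the served queue $i$ has cleared all packets that arrived by time $t$. Independently of this, no packet joins it in $(t,t+L]$ with probability at least $e^{-\bar\mu L}$. In that case $U_i=0$ at the next epoch. On $\mathcal E$, that epoch is $p$-tempting if it lies in the window, because $U_k>0$.

Each epoch is the next epoch of at most $L$ served slots. By Lemma 2, the expected number of slots with unused service is at most

$$e^{\bar\mu L}\big(L+(L\kappa/p)\,\mathbb ES+n\Pr(\mathcal E^c)\big)=O(1).$$

Hence $\mathbb EV=O(1)$.

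#### 4) Negative drift

None of these bounds depends on $b$. By Lemma 1, we can fix $b$ so that, under (10), the increment of $W$ has mean at most $-\epsilon n+O(1)\le-1$. Its second moment is then $O(n)$. Indeed, $\epsilon n=O(1)$, and $V+|\Xi|$ has mean $O(1)$ and never exceeds $b'n$ for a constant $b'$.

Condition (10) holds whenever $W(t_0)\ge W_0:=3NK_0\delta Y/\lambda_0$. Let $J_l=(W(ln)-W_0-b'n)^+$. If $W(ln)<W_0$, then $J_l=0$ and $J_{l+1}\le M^+$. Otherwise $J_{l+1}\le|J_l+W((l+1)n)-W(ln)|$. In both cases,

$$\mathbb E[J_{l+1}^2-J_l^2\mid\mathcal F_{ln}]\le-2J_l+O(n).$$

Telescoping shows that the long-run average of $\mathbb EJ_l$ is $O(n)$. Each expected backlog changes by at most $\bar\mu n$ within a window, so $\bar Q=O(K_0nY(1/n))$. Since $1/n\ge\epsilon/(2b)$, this proves Theorem 1(a) and the statement about $K$. ∎

### E. The Lower Bound

The main difficulty is that the $y_i$ can have very different sizes, while our constants must not depend on them. The following deterministic lemma handles this.

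Let $q_1,\dots,q_N:[0,T]\to[0,\infty)$ be continuous and piecewise linear, and let $v_i,\ell,a>0$. Call $i$ *lowest* at time $t$ if $q_i(t)/v_i=\min_jq_j(t)/v_j<\ell$. Put

$$\varrho=\sum_iq_i(T)+\int_0^T\sum_i(-\dot q_i-\bar\mu)^+\,dt .$$

**Lemma 3.** *Suppose that, at almost every time outside a measurable set $\mathcal T_0$, each lowest index has $\dot q_i\ge a$. Let $\mathcal T$ consist of $\mathcal T_0$ and all times at which some index is lowest. Then*

$$|\mathcal T|\le(1+\bar\mu/a)^N\big(|\mathcal T_0|+\varrho/\bar\mu\big).$$

*Proof.* Order the indices so that $v_1\le\dots\le v_N$. Let $\mathcal T_k$ be $\mathcal T_{k-1}$ together with the times at which $k$ is lowest. Define

$$\phi_k=v_k\min\Big\{\ell,\ \min_{i\ge k}q_i/v_i\Big\}.$$

Almost everywhere, $\dot\phi_k=0$ if $\ell$ attains the minimum, and $\dot\phi_k=(v_k/v_i)\dot q_i$ if $i\ge k$ attains it. Since $v_k\le v_i$, we have $\dot\phi_k\ge-\bar\mu-\sum_i(-\dot q_i-\bar\mu)^+$ almost everywhere.

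Outside $\mathcal T_{k-1}$, no index below $k$ is lowest. So either $\ell$ attains the minimum, or every minimizer $i\ge k$ is lowest. Thus $\dot\phi_k\ge0$ there, and $\dot\phi_k\ge a$ on $\mathcal T_k\setminus\mathcal T_{k-1}$. Integrating, and using $\phi_k(T)-\phi_k(0)\le q_k(T)$, gives

$$a\,|\mathcal T_k\setminus\mathcal T_{k-1}|\le\bar\mu\,|\mathcal T_{k-1}|+\varrho .$$

Hence $|\mathcal T_k|+\varrho/\bar\mu$ grows by a factor of at most $1+\bar\mu/a$ at each of the $N$ steps. ∎

Set $a=\lambda_0^2/(2\bar\mu)$. Then $\lambda_i\ge2a$, and $r_i-\lambda_i\ge r_i\lambda_j/r_j\ge2a$ for $j\ne i$.

**Lemma 4.** *For a sufficiently small constant $\eta>0$, the following holds. Let $n\ge\eta^{-2}$ and $\nu\ge1/\eta$ be integers, and let $T=\nu n$. If $\epsilon\le\eta/n$ and $\mathbb EW(T)\le\eta\nu$, then for every $i$,*

$$\frac1T\sum_{t<T}\mathbb E\,U_i(t)\ge\frac{an}{8}\,y_i(1/n).$$

*Proof.* Let $u=1/n\le p$, and divide $[0,T]$ into $\nu$ blocks of length $n$. The $O(\cdot)$ bounds below do not depend on $\eta$. Lemma 1 applied to the whole interval gives

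$$\mathbb E[S+V]=O(\eta\nu).\tag{11}$$

#### 1) Most blocks are calm

Call a block *calm* if two conditions hold. First, one queue $i$ is served in all its slots. Second, throughout the block, endpoints included, each $U_j$ stays within $an/4$ of the line that starts at its initial value and has slope $\lambda_j-r_j\mathbf 1\{j=i\}$.

For small $\eta$ we have $n\ge\tau_{\max}$, so switches touch at most $2S$ blocks. At most $V$ blocks have normalized unused service of one or more. Within a given block, the probability that some $m_j$ or some partial sum of $\xi_j$ moves by more than $\sqrt\eta\,n$ is $O(1/(\eta n))=O(\eta)$.

In every other block, (7) bounds the deviation from the lines by $O(1+\sqrt\eta\,n)\le an/4$. By (11), the expected number of blocks that are not calm is $O(\eta\nu)$.

#### 2) The lowest queue is rarely served

Fix an integer $d\ge1$. Define $v_i$ as in (5), but keep only the first $d+1$ terms and replace each $G$ by $\min\{G,d\}$. Then $1\le v_i<\infty$, and $v_i\uparrow y_i(u)$ as $d\to\infty$. Each $i$ has a successor $i'\ne i$ with

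$$v_i\le1+z_iv_{i'},\qquad z_i=\min\{G_{ii'}(u),d\}.$$

Let $q_j$ interpolate $U_j$ linearly between block boundaries, and take $\ell=an$. In a calm block, $q_j$ has slope at most $-a$ for the served queue and at least $a$ for all others. Call a calm block *exposed* if its served queue $i$ is lowest at some time in it. At that time,

$$q_i\le\frac{q_i}{v_i}+z_i\frac{q_i}{v_i}v_{i'}\le an+z_iq_{i'} .$$

By the signs of the slopes, this inequality persists to the end $s$ of the block.

Suppose the next two blocks are calm. They serve the same queue $i$, because a switch would leave slots unserved. For integers $t\in[s+n,s+2n]$, we then have $U_i(t)\le U_i(s)-3an/2$ and $U_{i'}(t)\ge U_{i'}(s)$. Hence $U_i(t)<z_iU_{i'}(t)$. The block $[s+n,s+2n]$ therefore contains at least $\lfloor n/L\rfloor$ epochs that are $u$-tempting.

By Lemma 2 and (11), the expected total number of $u$-tempting epochs is $O(\eta\nu n)$. So the expected number of exposed blocks followed by two calm blocks is $O(\eta\nu)$. The other exposed blocks number at most two plus twice the number of blocks that are not calm. In total, the expected number of exposed blocks is $O(\eta\nu)$.

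#### 3) All queues are high most of the time

Let $\mathcal T_0$ be the union of the blocks that are exposed or not calm. The hypothesis of Lemma 3 holds, and $\mathbb E|\mathcal T_0|=O(\eta T)$.

By (7), each block contributes to the integral in $\varrho$ at most the sum of the absolute increments of the $m_i$, plus $2N$. This has mean $O(\sqrt n)=O(\eta n)$. Also $\sum_i\mathbb Eq_i(T)\le\bar\mu\eta\nu$. Thus $\mathbb E\varrho=O(\eta T)$, and Lemma 3 gives $\mathbb E|\mathcal T|\le T/2$ for small $\eta$.

Every $t\notin\mathcal T$ lies in a calm block and has $q_i(t)\ge anv_i$ for all $i$. Consequently,

$$U_i(\lfloor t\rfloor)\ge anv_i-an/2-O(1)\ge anv_i/4 .$$

Integrate over $t$, take expectations, and let $d\to\infty$. ∎

*Proof of Theorem 1(b).* Take $n=\lfloor\eta/\epsilon\rfloor$. For $C$ large, $n\ge\eta^{-2}$ and $1/n\le C\epsilon$. We may assume $\bar Q<\infty$. Each $\mathbb EQ_i$ changes by at most $\bar\mu$ per slot, so $\mathbb EW(T)=o(T)$. Lemma 4 thus applies for all large $\nu$. With (7) and $Y\ge N$, it gives

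$$\bar Q\ge\frac{an}{8}Y(1/n)-N\ge\frac{Y(C\epsilon)}{C\epsilon}.\qquad∎$$

*Proof of Theorem 1(c).* Take $n=\lceil2/(\eta^2u^*)\rceil$. Then $Y(1/n)=\infty$, and $\epsilon\le\eta/n$ for $C$ large. The conclusion of Lemma 4 is impossible, since its left side is finite. Hence $\mathbb EW(\nu n)>\eta\nu$ for every $\nu\ge1/\eta$. The expected total backlog therefore grows at rate at least $\lambda_0\eta/n\ge u^*/C$. ∎

### F. Throughput Optimality

**Theorem 2.** *In the model of Section III, a rule (3) is throughput-optimal if and only if, for every cycle of distinct queues $i_1,\dots,i_s$ with $s\ge2$,*

$$Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_si_1}<1\quad\text{almost surely},\tag{12}$$

*where each factor is evaluated at its own independent sample from $\pi$. If (12) fails, the rule becomes unstable strictly before capacity along every ray of positive arrival rates.*

*Proof.* By Theorem 1, the rule is throughput-optimal if $u^*=0$. If $u^*>0$, it is unstable near capacity on every such ray. It remains to show that (12) fails exactly when $u^*>0$.

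For $u\le p$, all $G_{ij}(u)$ are positive. A cycle whose $G$-product is at least one makes (5) diverge. If there is no such cycle, all entries are finite. Decomposing a walk into simple cycles and one simple path then shows that the terms of (5) decay geometrically. Thus $u^*>0$ exactly when some cycle has $G(u)$-product at least one for some $u\in(0,p]$.

For such a cycle, (12) fails with probability at least $u^s$. Conversely, each $Z_{ij}$ almost surely takes a value $z$ with $\pi(Z_{ij}\ge z)>0$. If (12) fails, there are values of this kind whose product around a cycle is at least one. For small $u$, the quantiles $G(u)$ are at least these values. ∎

The rule with $F\equiv1$ and off-diagonal weights $1/2$ satisfies (12). So every positive rate vector with $\epsilon>0$ can indeed be stabilized.

### G. Urgency Metric Variations

The quantities $Y$ and $u^*$ do not involve the urgency metric. ACI-A of [1] uses age, $F=R$, and (4) with $\beta=\gamma=0$. It is therefore throughput-optimal exactly when the backlog rule with those weights is. When they are not, their capacity losses have the same order. The pure-age rule ACI-PA has $Z_{ij}\equiv1$ and is never throughput-optimal.

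Likewise, $Y$ and $u^*$ depend only on the one-slot law $\pi$. Within our model, making the switching delays dependent over time changes only the constants.

## V. Evaluation

We evaluate the theorems analytically for ACI under i.i.d. block fading. The $\Theta(\cdot)$ constants may depend on each example's fixed parameters, including the direction of the arrival vector.

**Faster switching can destabilize.** Let the rates be independent and uniform on $[1,2]$, with $\bar\mu=2$, $L=3$, $\beta=\gamma=0$, and a common delay $\tau$. All quantiles equal one function $G$, and $Y=N/(1-G)^+$.

| Delay | Score ratio | Behavior as $\epsilon\to0$ |
|---|---|---|
| $\tau\ge4$ | $Z\le6/7$ | $\bar Q=\Theta(\epsilon^{-1})$ |
| $\tau=3$ | $\pi(Z\ge1-x)=\Theta(x^2)$ | $\bar Q=\Theta(\epsilon^{-3/2})$ |
| $\tau=2$ | $\pi(Z\ge1)=1/30$ | backlog grows linearly in time |

Here $\zeta=1$, so the guarantee in [1] would assert stability for every $\epsilon>0$. The last row shows that it needs a further hypothesis.

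**Checking pairs is not enough.** Keep $L=3$ and $\beta=\gamma=0$. Place three queues on a ring, with delay $2$ clockwise and $4$ counterclockwise. Let the rates be independent and equally likely to be $4$ or $7$. The largest score ratios are $21/20$ clockwise and $3/4$ counterclockwise. ACI is throughput-optimal on each pair alone, since $63/80<1$. It is not on all three, since $(21/20)^3>1$.

**Deep fades set the required penalty.** Let the rates $R_i=\mu_i$ be independent of each other and of the weights. Suppose $\pi(\mu_i\le x)=\Theta(x^{\alpha_i})$ for $0<x\le\bar\mu$, where $0<\alpha_1\le\alpha_2\le\cdots$. Fix $\gamma$ and let $\beta$ be large. Then $w_{ij}=\Theta(1/\beta)$, and $G_{ij}(u)=\Theta(\beta^{-1}u^{-1/\alpha_i})$ for small $u$. The cycle through queues 1 and 2 determines the order of the threshold:

$$u^*=\Theta(\beta^{-\bar\alpha}),\qquad\bar\alpha=\frac{2\alpha_1\alpha_2}{\alpha_1+\alpha_2}.$$

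The lost capacity thus decays with the harmonic mean of the two worst fading exponents.

Once $u$ exceeds a large multiple of $\beta^{-\bar\alpha}$, any two consecutive factors in (5) have product at most $1/2$. Hence $Y(u)=\Theta(1+\beta^{-1}u^{-1/\alpha_1})$. For a large enough $c$, Theorem 1 gives

$$\bar Q=\Theta\big(\epsilon^{-1}+\beta^{-1}\epsilon^{-1-1/\alpha_1}\big)\qquad\text{uniformly for }c\beta^{-\bar\alpha}\le\epsilon\le1/c .$$

On these links, a larger penalty reduces the order of the capacity loss, although it lowers $\zeta$.

**Outages cannot be tuned away.** The field-of-view gate in [1] can zero one link while another remains usable. If $\pi(R_i=0<R_j)=p_{\rm out}>0$, then $G_{ij}(p_{\rm out})=\infty$. So $u^*\ge p_{\rm out}$ for all $\beta$, $\gamma$ and $L$, and ACI is never throughput-optimal.

Theorem 1 also supplies a repair. Clip the forecasts to an interval $[F_-,F_+]\subset(0,\infty)$ such that $w_{ij}F_+/F_-\le1/2$ for all $i\ne j$. Then $Y\le2N$, so the rule is throughput-optimal with $\bar Q=\Theta(1/\epsilon)$. With the parameters of [1], the slew alone takes at least $0.8$ s, so $\tau_{ij}\ge77$ slots. Equation (4) then gives $w_{ij}<10^{-3}$, and the forecast may still range over a factor of 500.

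## VI. Summary

We studied switch-aware index scheduling when switching delays are bounded and outlast the channel memory. The scheduler keeps the full capacity region exactly when no round trip of score ratios can break even. Equation (6) gives the order of the capacity loss and two-sided backlog bounds, for both backlog and age urgencies. The constants are not optimized and grow exponentially with the number of queues. The exact stability boundary when $u^*>0$, and channels whose memory outlasts a switch, remain open.
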